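# One bit of memory in capacity remuneration

Claude

*Autonomous unpublished manuscript*

**Abstract.** In the principal–agent model of Alasseur, Farhat and Saguan, the optimal capacity payment depends on the whole path of capacity and demand. We ask whether a better spot price could replace it. Under a non-degeneracy condition met by their calibration, it cannot. Tariffs that add up functions of the current state and of finitely many readings at fixed dates stay a positive distance from the second best, however large the prices. One bit of memory removes this gap: two uncapped price schedules, alternated by a relay on a grid of capacity levels, come arbitrarily close to the second best. We then cap the rate of payment at $\Gamma$, assuming a floor in the adjustment cost and non-binding effort bounds. The least loss of such a relay tariff is asymptotic to $K/\log\Gamma$, where $K$ is given by an explicit conditional variance. In the same regime, paying for capacity at each switch of the relay approaches the second best with bounded rates.

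**Key words.** Capacity remuneration mechanism, energy-only market, price cap, principal–agent problem, memory.

## 1 Introduction

An electricity system can reward investment by letting the spot price rise when capacity is scarce, or by adding a capacity remuneration mechanism (CRM). Hogan (2005) argues for the first route, with an administered scarcity price. Joskow and Tirole (2007) relate capacity obligations to price caps, and Léautier (2016) gives conditions under which capacity certificates and reliability options are equivalent. In this literature, a leading reason for a CRM is that the spot price is not allowed to rise high enough.

Alasseur, Farhat and Saguan (2019), henceforth AFS, treat the subject as a moral hazard problem. A risk-averse producer controls capacity, demand is random, and a risk-averse consumer sees both but does not see investment. Using the method of Sannikov (2008) and Cvitanić, Possamaï and Touzi (2018), they obtain the optimal contract as a stochastic integral along the path of capacity and demand. Their simulations support the need for a CRM by comparing this contract with one calibrated spot price function.

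That function could itself be redesigned. Could some other function of capacity and demand do the work of the optimal contract? If not, how much of the past must the price remember?

We show that no such function comes arbitrarily close, under a mild non-degeneracy condition (Theorem 3.1). The obstacle is unrelated to price caps. The optimal contract passes on capacity risk and demand risk in different proportions, and as a result it pays for the signed area swept in the capacity–demand plane. A price that sees only the current state cannot measure this area.

We then show that a price which also sees one bit can do so (Theorem 3.2). Price caps matter again at this stage. In the regime where effort is interior, we find the exact asymptotic cost of capping our relay tariffs, which decays only as the inverse logarithm of the cap (Theorem 3.3). A direct payment for changes in capacity avoids this cost (Proposition 3.4).

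Memory is an old theme in contract theory. Rogerson (1985) derives it from consumption smoothing. Exponential utility removes such wealth effects in Holmström and Milgrom (1987) and in Fudenberg, Holmström and Milgrom (1990), and they are absent here too. Abi Jaber and Villeneuve (2022) prove that contracts linear in terminal output remain optimal for one-dimensional Gaussian outputs, and measure the loss from linearity in higher dimension. Bollini et al. (2024) show that Markovian contracting policies can be suboptimal in finite Markov decision processes. Ekren and Nadtochiy (2026) study how contracts in discrete models approach the diffusion limit. We know of no earlier result that identifies the least memory a continuous-time tariff needs, or the cost of capping such a tariff.

Several ingredients are borrowed. The Lévy area is the obstruction in the lower bound of Clark and Cameron (1980) for approximating diffusions. The link between path independence and gradient integrands appears in Truman et al. (2012). Approximating stochastic integrals along level crossings is classical (Karandikar, 1995), as is the logarithmic cutoff of potential theory.

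Section 2 recalls the model and defines the tariffs. Section 3 states and interprets the results, and Section 4 concludes. The proofs are in the Appendix.

## 2 The model

### 2.1 State variables, costs and control

On $[0,T]$, capacity and demand follow

$$dX^C_t=\alpha_tX^C_t\,dt+\sigma^CX^C_t\,dW^{C,\alpha}_t,\qquad d\log X^D_t=\mu^D(m^D-\log X^D_t)\,dt+\sigma^D dW^D_t .$$

The Brownian motions are independent. The effort $\alpha$ is predictable with values in $[\alpha_{\min},\alpha_{\max}]$, where $\alpha_{\min}<0<\alpha_{\max}$. Write $\underline x=x\wedge x_\infty$ for a truncation level $x_\infty>x_0^C$. The consumer's benefit and the producer's operating cost are

$$c^P=\theta(\underline x^C\wedge\underline x^D)-k(\underline x^D-\underline x^C)^+,\qquad \tilde c^A=a\underline x^C+b(\underline x^C\wedge\underline x^D),$$

with positive coefficients. Their difference is

$$f=(\theta+k-b)(\underline x^C\wedge\underline x^D)-k\underline x^D-a\underline x^C. \tag{2.1}$$

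We use the coordinates $S^1=\log(X^C/x_0^C)/\sigma^C$ and $S^2=\log X^D/\sigma^D$, and the rescaled effort $v=\alpha/\sigma^C$, which ranges over a compact interval $I$. Under the zero-effort law $\mathbb P$,

$$dS_t=\mu(S_t)\,dt+dW_t,\qquad \mu(s)=\big(-\sigma^C/2,\ \mu^D(m^D/\sigma^D-s_2)\big).$$

The generator is $\mathcal L=\frac12\Delta+\mu\cdot D$, and $(\mathcal F_t)$ is the completed filtration of $S$. Effort $v$ induces the law $\mathbb P^v$ with density $\mathcal E(\int v\,dW^1)_T$. We put $\mathbf i=(1,0)$.

The producer's total cost is $c^A=\tilde c^A+c$, where

$$c(s,v)=\kappa_1qv+\tfrac12\kappa_2q^2v^2,\qquad q=q(s_1)=\sigma^C(\underline x^C\vee x_\flat),\qquad \kappa_1,\kappa_2>0 .$$

The model of AFS is the case $x_\flat=0$. A positive floor $x_\flat<x_\infty$ is needed only in Section 3.3.

### 2.2 Producer's problem

Both parties have exponential utility, with risk aversions $\eta_A,\eta_P>0$. Set $\eta=\eta_A+\eta_P$ and $\lambda=\eta_P/\eta$.

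A contract $\xi$ denotes the *total* payment, spot revenue included. The producer maximizes $\mathbb E^v[-\exp(-\eta_A(\xi-\int_0^Tc^A dt))]$. A contract is admissible if it gives him a certainty equivalent of at least $\mathcal R$, and if $\sup_v\mathbb E^v e^{p(\eta_A\vee\eta_P)|\xi|}<\infty$ for some $p>1$.

We recall the representation of AFS (Section 2.6). Every admissible contract is the terminal value of a process

$$dY_t=Z_t\cdot dW_t-H(S_t,Z_t)\,dt,\qquad H(s,z)=\max_{v\in I}\{vz_1-c^A(s,v)\}-\tfrac{\eta_A}2|z|^2, \tag{2.2}$$

with $Y_0\ge\mathcal R$. Here $Y$ is the producer's continuation certainty equivalent, and his best response is the maximizer $\hat v(S_t,Z_t)$. We call $Z$ the sensitivity of $\xi$. Conversely, any bounded predictable $Z$, with $Y_0=\mathcal R$, defines an admissible contract.

Equivalently, $V=e^{-\eta_AY}$ and $U=-\eta_AVZ$ solve

$$-dV_t=\min_{v\in I}\{vU^1_t+\eta_Ac^A(S_t,v)V_t\}\,dt-U_t\cdot dW_t,\qquad V_T=e^{-\eta_A\xi}. \tag{2.3}$$

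The driver is Lipschitz. Hence (2.3) has a unique $L^p$ solution for each terminal value in $L^p$, $p>1$ (Briand et al., 2003).

### 2.3 Consumer's problem and the optimal contract

The consumer receives $\int_0^Tc^Pdt-\xi$. With $\hat v=\hat v(s,z)$, define

$$g(s,p,z)=f(s)+\hat vp_1-c(s,\hat v)-\tfrac{\eta_A}2|z|^2-\tfrac{\eta_P}2|p-z|^2,\qquad G(s,p)=\max_zg(s,p,z).$$

In our coordinates, the consumer's equation in AFS is

$$\partial_tu+\mathcal Lu+G(s,Du)=0,\qquad u(T,\cdot)=0. \tag{2.4}$$

AFS assume that it has a smooth solution. The estimates we need follow from standard methods.

**Proposition 2.1.** *Equation (2.4) has a solution $u\in C^{1,2}([0,T]\times\mathbb R^2)$ with $u$, $Du$ and $D^2u$ bounded. If $x_\flat>0$, the bound on $Du$ is independent of $I$.*

*Let $z^*(t,s)$ be a Borel maximizer of $g(s,Du(t,s),\cdot)$. Then $z^*=\lambda Du+\zeta^*\mathbf i$ with $\zeta^*$ bounded. The contract with $Y_0=\mathcal R$ and $Z_t=z^*(t,S_t)$ is optimal, and gives the consumer the certainty equivalent $u(0,S_0)-\mathcal R$.*

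The proof is in Appendix 5.1. The **loss** $L(\xi)\ge0$ of an admissible contract is $u(0,S_0)-\mathcal R$ minus the consumer's certainty equivalent under $\xi$.

We will use two assumptions. Let $\mathcal I(s)=\partial_vc(s,I)$ be the range of marginal costs.

**(N) Non-degeneracy.** $\theta+k\ne b$ and $\kappa_1<\kappa_2|\alpha_{\min}|x_\infty$.

**(I) Interior effort.** $x_\flat>0$, and $\mathcal I(s)$ contains $[-\|Du\|_\infty-1,\|Du\|_\infty+1]$ for every $s$.

AFS take $\theta+k=220\,000$ and $b=17.6$ €/MWh, with $|\alpha_{\min}|$ and $x_\infty$ arbitrarily large, so (N) holds. By Proposition 2.1, (I) holds for any positive floor once $|\alpha_{\min}|$ and $\alpha_{\max}$ are large enough. It makes exact the interior formulas on which AFS base their interpretations.

### 2.4 Tariffs and relay tariffs

Fix a finite, possibly empty, set of dates $\pi\subset(0,T)$. Let $\mathcal G_t$ be generated by $S_t$ and the readings $S_r$ with $r\in\pi$, $r\le t$.

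**Definition 2.2.** A *$\pi$-tariff* is an admissible contract in the closed linear span, in $L^2(\mathbb P)$, of the spaces $L^2(\mathcal G_t)$, $t\in[0,T]$. It is *memoryless* if $\pi$ is empty.

Memoryless tariffs include the revenue $\int_0^TP(t,X_t)(\underline X^C_t\wedge\underline X^D_t)\,dt$ from any square-integrable spot price function, provided it is admissible. One may add payments for available capacity, refunds above a strike price, shortage penalties, and lump sums at fixed dates based on the state at those dates. A $\pi$-tariff may also revise these schedules using the recorded readings. The rates may not depend on the accumulated bill.

Now fix a step $\delta>0$ and consider the capacity levels $S^1=j\delta$, $j\in\mathbb Z$. The *relay* $\beta_t$ is set to $0$ whenever capacity touches an even level, and to $1$ whenever it touches an odd level. Otherwise it keeps its value. Updating it requires no other memory.

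**Definition 2.3.** A *relay tariff* is an admissible contract

$$\xi=\xi_0+\int_0^T\phi_{\beta_t}(t,S_t)\,dt, \tag{2.5}$$

where $\delta>0$, $\xi_0\in\mathbb R$, and $\phi_0,\phi_1$ are bounded Borel functions. It has *cap* $\Gamma$ if $|\phi_0|,|\phi_1|\le\Gamma$.

Dividing $\phi_0$ and $\phi_1$ by delivered power gives two spot price schedules. The fee $\xi_0$ can be absorbed into them, or chosen to make them positive.

Let $J_t$ be the index of the last level touched, and put $y_t=S^1_t/\delta-J_t\in(-1,1)$. Both are functions of $(S_t^1,\beta_t)$, because only one integer of a given parity lies at distance less than $1$ from $S^1_t/\delta$.

## 3 Main results and interpretations

### 3.1 The market without memory

**Theorem 3.1.** *Assume (N). For every finite $\pi$, the infimum of $L(\xi)$ over all $\pi$-tariffs is strictly positive.*

The proof is in Appendix 5.2. To see the reason, consider a region where the effort bounds do not bind. There

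$$z^*=(w\,\partial_1u,\ \lambda\,\partial_2u),\qquad w=\lambda+\frac{\eta_A}{\eta(1+\eta\kappa_2q^2)}, \tag{3.1}$$

and therefore

$$\partial_2z_1^*-\partial_1z_2^*=(w-\lambda)\,\partial_{12}u. \tag{3.2}$$

The producer bears the efficient share $\lambda$ of demand risk, and a larger share $w$ of capacity risk because his effort is hidden. The marginal value of capacity depends on demand, so $\partial_{12}u\not\equiv0$. Hence $z^*$ has non-zero curl: a small loop in the capacity–demand plane is rewarded in one direction and penalized in the other. The sensitivity of a tariff is always a gradient, in a weak sense.

The factor $w-\lambda$ vanishes as $\eta_A\to0$. This obstacle is therefore not seen in models with risk-neutral producers.

### 3.2 The market with one bit of memory

**Theorem 3.2.** *For every $\epsilon>0$ there is a relay tariff with $L(\xi)<\epsilon$.*

This requires neither (N) nor (I), and is proved in Appendix 5.3. Under (N), one price schedule cannot approach the second best, and two can.

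The construction pays the producer just before capacity reaches a new, higher level, and charges him just before it reaches a new, lower one, or the reverse where $\zeta^*<0$. The bit tells a new level from the one just left. The time spent near a level is random, so this payment is noisy. Spreading it over many scales of distance to the level averages the noise out.

### 3.3 The cost of a cap

Using many scales requires high rates of payment. Let $L_\Gamma$ be the infimum of the loss over relay tariffs with cap $\Gamma$, the step $\delta$ being free.

Let $\mathbb Q$ be the consumer's pricing measure under the optimal contract. Its density with respect to $\mathbb P^{\hat v}$ is proportional to her terminal marginal utility.

**Theorem 3.3.** *Assume (N) and (I). Then $L_\Gamma\log\Gamma\to K$ as $\Gamma\to\infty$, where*

$$K=2\eta\int_0^T\mathbb E^{\mathbb Q}\Big[\operatorname{Var}^{\mathbb Q}\big(\zeta^*(t,S_t)\mid X_t^C\big)\Big]dt
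=\frac{2\eta_A^2}{\eta}\int_0^T\mathbb E^{\mathbb Q}\left[\frac{\operatorname{Var}^{\mathbb Q}\big(\partial_1u(t,S_t)\mid X^C_t\big)}{(1+\eta\kappa_2\,q(S^1_t)^2)^2}\right]dt$$

*is positive and finite.*

The proof is in Appendices 5.4 and 5.5. The constant measures how much the marginal value of capacity varies with demand when capacity is held fixed. Asymptotically, halving the loss requires squaring the cap.

The cap ceases to matter if capacity is paid for directly.

**Proposition 3.4.** *Assume (I). There is $\Gamma_0<\infty$ such that, for every $\epsilon>0$, some admissible contract*

$$\xi=\xi_0+\int_0^T\phi_{\beta_t}(t,S_t)\,dt+\sum_{0<t\le T}\zeta(t,S_t)\,\delta\,(J_t-J_{t-}),\qquad |\phi_0|,|\phi_1|,|\zeta|\le\Gamma_0,$$

*has $L(\xi)<\epsilon$.*

This contract settles each block of capacity gained or lost at a price depending on the current state. The proof is in Appendix 5.4.

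## 4 Conclusion

In the model of AFS, under (N), no memoryless spot price can replace the optimal contract. One bit of memory is enough to approach it. With interior effort, an energy-only relay tariff does so only at a logarithmic rate in the cap, whereas a payment for blocks of capacity does so with bounded rates.

We have not computed the size of these losses for the French calibration. The near-optimal tariffs switch very often, and are not practical proposals as they stand. The lower bound in Theorem 3.3 concerns the equally spaced capacity relay, and leaves other switching rules open.

## 5 Appendix

Expectations are under $\mathbb P$ unless indicated, and $\mathbb E_t$ is conditional on $\mathcal F_t$. Constants $C$ may depend on the model and on fixed test functions, but not on the contract, $\delta$, $N$ or $\Gamma$. A bounded change of drift preserves the property of being bounded in every $L^p$, and we use this without comment.

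We need two facts from Kazamaki (1994, Chapters 2 and 3). Let $A$ be continuous, adapted and increasing from $0$, with $\mathbb E_\tau[A_T-A_\tau]\le c_0$ for all stopping times $\tau$.

- **Energy inequality.** $\mathbb EA_T^n\le n!\,c_0^n$ for all $n\ge1$.
- **Reverse Hölder inequality.** If $A=\int|\gamma|^2dt$, then $\mathcal E(\int\gamma\cdot dW)$ is a martingale bounded in some $L^p$, $p>1$. The exponent and the bound depend only on $c_0$.

### 5.1 Solving the consumer's problem: proof of Proposition 2.1

**The Hamiltonian.** Up to a function of $p$, the last two terms of $g$ equal $-\frac\eta2|z-\lambda p|^2$. The map $z_1\mapsto\hat vp_1-c(s,\hat v)$ is nondecreasing up to $p_1$ and nonincreasing afterwards. So every maximizer has $z_2=\lambda p_2$, and $z_1$ between $\lambda p_1$ and $p_1$.

Moreover $|\hat v|\le C(1+|z|)$, with $C$ independent of $I$ if $x_\flat>0$. If $z_1$ induces $v$ at $s$, then $z_1+\partial_vc(s',v)-\partial_vc(s,v)$ induces $v$ at $s'$. Since $f$ and $q$ are bounded and Lipschitz, we obtain

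$$\begin{gathered}|G(s,0)|\le C,\qquad |G(s,p)-G(s,p')|\le C(1+|p|+|p'|)|p-p'|,\\ |G(s,p)-G(s',p)|\le C(1+|p|^2)|s-s'|.\end{gathered}\tag{5.1}$$

These constants are independent of $I$ if $x_\flat>0$.

**Existence.** Replace $p$ in $G$ by its projection on the ball of radius $n$, which preserves (5.1). The Gaussian semigroup $T_t$ of $\mathcal L$ satisfies

$$\|DT_tF\|_\infty\le Ct^{-1/2}\|F\|_\infty,\quad \|DT_tF\|_{C^{1/2}}\le Ct^{-3/4}\|F\|_\infty,\quad \|D^2T_tF\|_\infty\le Ct^{-3/4}\|F\|_{C^{1/2}}.$$

The first bound gives a mild solution by contraction. The other two show that it is $C^{1,2}$ with bounded $D^2u$. It remains to bound $Du$ independently of $n$.

Linearizing at $p=0$ gives $|u|\le CT$. Let $S,S'$ start from $s,s'$ at time $t$, driven by the same $W$, so that $|S_r-S_r'|\le|s-s'|$. Put $p_r=Du(r,S_r)$ and $p'_r=Du(r,S'_r)$. Itô's formula for $e^{mu}$, with $m$ large, gives $\mathbb E_\tau\int_\tau^T(|p|^2+|p'|^2)dr\le C$.

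Linearizing the equation for $u(r,S_r)-u(r,S'_r)$ gives

$$|u(t,s)-u(t,s')|\le C|s-s'|\ \mathbb E\Big[\mathcal E\Big(\int_t^\cdot\gamma\cdot dW\Big)_T\int_t^T(1+|p'_r|^2)\,dr\Big],$$

with $|\gamma|\le C(1+|p|+|p'|)$. The reverse Hölder and energy inequalities bound the expectation in terms of $T$ and the constants in (5.1). The truncation is thus inactive for large $n$.

**Optimality** follows from the next lemma. For an admissible contract, set

$$\ell_t=G(S_t,Du)-g(S_t,Du,Z_t)\ge0,\qquad \vartheta_t=\hat v(S_t,Z_t)\mathbf i+\eta_P(Z_t-Du),$$

$$M_t=\mathcal E\Big(\int\vartheta\cdot dW\Big)_t\exp\Big(\eta_P\int_0^t\ell_r\,dr\Big),\qquad e_t=Z_t-z^*(t,S_t),$$

where $Du=Du(t,S_t)$. Note that $|\vartheta|^2+\ell\le C(1+|Z|^2)$.

**Lemma 5.1.** *For every admissible contract,*

$$L(\xi)=Y_0-\mathcal R+\frac1{\eta_P}\log\mathbb EM_T,\qquad \mathbb EM_T=1+\eta_P\,\mathbb E\int_0^TM_t\ell_t\,dt. \tag{5.2}$$

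*Over contracts with $L(\xi)\le1$, the variable $\int_0^T|Z|^2dt$ is bounded in every $L^p$. If $L(\xi_n)\to0$, then $\int_0^T\ell^n dt\to0$ in every $L^p$.*

*Proof.* We have $e^{-\eta_AY_t}=\mathbb E^{\hat v}_t\exp(-\eta_A(\xi-\int_t^Tc^Adr))$. Costs are bounded, so this identity and Jensen's inequality give

$$e^{-\eta_AY_t}\le C\,\mathbb E_t^{\hat v}e^{-\eta_A\xi},\qquad e^{\eta_PY_t}\le C\,\mathbb E_t^{\hat v}e^{\eta_P\xi}. \tag{5.3}$$

Let $\Pi_t=u(t,S_t)-Y_t+\int_0^tc^Pdr$. By (2.2) and (2.4),

$$d\Pi=(Du-Z)\cdot(dW-\hat v\,\mathbf i\,dt)+\big(\tfrac{\eta_P}2|Du-Z|^2-\ell\big)dt .$$

Hence $M=\mathcal E(\int\hat v\,dW^1)\,e^{-\eta_P(\Pi-\Pi_0)}$. As $\Pi_T$ is the consumer's wealth, the first identity follows. By (5.3), $M$ is dominated by a uniformly integrable martingale, and localization gives the second.

If $L(\xi)\le1$, then $\mathbb E^{\hat v}e^{\eta_P\xi}\le C$. Participation gives $\mathbb E^{\hat v}e^{-\eta_A\xi}\le C$. By (5.3) and Doob's inequality, $\sup_t|Y_t|$ has uniformly exponential tails. Next,

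$$\tfrac{\eta_A}2\int_0^t|Z|^2dr=Y_t-Y_0-\int_0^tc^Adr-\int_0^tZ\cdot(dW-\hat v\,\mathbf i\,dr).$$

After localization, the Burkholder–Davis–Gundy and Young inequalities bound all moments of the left side.

It follows that $\sup_t|\log M_t|$ is bounded in probability. If $L(\xi_n)\to0$, then (5.2) gives $\int\ell^ndt\to0$ in probability. The moment bounds give convergence in every $L^p$. ∎

For the optimal contract, $\ell=0$ and $\vartheta=\vartheta^*$ is bounded. The corresponding process $M^*$ is the density process of $\mathbb Q$.

We record three further facts.

**Lemma 5.2.** *If $\mathcal I(s)$ contains $0$ and $\partial_1u(t,s)$, then at $(t,s)$ formula (3.1) holds and $\ell\ge\frac\eta4|e|^2$. Under (I) this is true everywhere, and*

$$\big|\ell-\tfrac\eta2|e|^2\big|\le C|e|^{3/2},\qquad |\vartheta-\vartheta^*|\le C|e|. \tag{5.4}$$

*Proof.* Put $p=Du$ and $\gamma=1/(\kappa_2q^2)$. Let $\bar z$ be the projection of $z_1$ on $\mathcal I(s)$. Then $\hat v=\gamma(\bar z-\kappa_1q)$, and $\hat vp_1-c(s,\hat v)$ equals $-\frac\gamma2(\bar z-p_1)^2$ plus a term free of $z$. Since $w=(\eta_P+\gamma)/(\eta+\gamma)$, completing the square gives

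$$\ell=\tfrac{\eta+\gamma}2(\bar z-wp_1)^2+\tfrac\eta2\big[(z_1-\lambda p_1)^2-(\bar z-\lambda p_1)^2\big]+\tfrac\eta2(z_2-\lambda p_2)^2 .$$

Both $\lambda p_1$ and $wp_1$ lie in $\mathcal I(s)$. The bracket is therefore at least $(z_1-\bar z)^2$, which proves the first claim.

Under (I), $\gamma$ is bounded. The difference $\ell-\frac\eta2|e|^2$ equals $\frac\gamma2e_1^2$ when $|e_1|\le1$, and is $O(|e_1|)$ otherwise. This gives (5.4). ∎

**Lemma 5.3.** *Let $\theta+k\ne b$ and $t'<T$. Let $O$ be a neighbourhood of a point with $x^C=x^D<x_\infty$. Then $\partial_{12}u\not\equiv0$ on $(t',T)\times O$.*

*Proof.* Otherwise the mixed increment of $u(t,\cdot)$ over a small square $[x,x']^2$, in the original coordinates, vanishes for $t$ near $T$. So does that of $\partial_tu(T,\cdot)=-G(\cdot,0)$. But $G(\cdot,0)-f$ depends only on $s_1$, and by (2.1) the mixed increment of $f$ is $(\theta+k-b)(x'-x)\neq0$. ∎

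**Lemma 5.4.** *Let each $Z^n$ be bounded, with $Y_0=\mathcal R$. Suppose that $e^n\to0$ in $L^2(dt\otimes\mathbb P)$, and that $\sup_n\mathbb E\exp(p\int_0^T|Z^n|^2dt)<\infty$ for every $p$. Then $\sup_t|M^n_t-M^*_t|\to0$ in every $L^p$, and $L(\xi_n)\to0$.*

*Proof.* By continuity in $z$ and the growth bounds, $\vartheta^n\to\vartheta^*$ in $L^2(dt\otimes\mathbb P)$ and $\ell^n\to0$ in $L^1(dt\otimes\mathbb P)$. So $M^n\to M^*$ uniformly in probability. The exponential moments bound $M^n_T$ in every $L^p$. Doob's inequality does the same for the supremum of the submartingale $M^n$. Now apply (5.2). ∎

### 5.2 Tariffs: proof of Theorem 3.1

**Step 1. The sensitivity $Z_t$ of a $\pi$-tariff is $\mathcal G_t$-measurable for almost every $t$.**

Fix $t$ and let $\mathcal H_t=\mathcal G_t\vee\sigma(W_r-W_t:r\ge t)$. The operator $\mathbb E_t$ maps $\mathcal H_t$-measurable variables to $\mathcal G_t$-measurable ones. For $\xi\in L^2(\mathcal G_r)$, the difference $\xi-\mathbb E_t\xi$ is zero if $r\le t$, and is $\mathcal H_t$-measurable if $r>t$. By linearity and closure, it is $\mathcal H_t$-measurable for every $\pi$-tariff.

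Take $p>1$ from the admissibility condition, and let $m=(\mathbb E_te^{-p\eta_A\xi})^{1/p}$. The variable $e^{-\eta_A\xi}/m$ has $L^p$ norm one. It is unchanged when $\xi$ is replaced by $\xi-\mathbb E_t\xi$, so it is $\mathcal H_t$-measurable.

The solution $(V',U')$ of (2.3) on $[t,T]$ with this terminal value is $\mathcal H_t$-measurable, because its Picard iterates are. The driver is positively homogeneous. Uniqueness, applied on each event $\{m\le n\}$, gives $(V,U)=m(V',U')$. Thus $Z=-U'/(\eta_AV')$ is $\mathcal H_t$-measurable on $[t,T]$.

Consequently $\mathbb E_t[h^{-1}\int_t^{t+h}Z_rdr]$ is $\mathcal G_t$-measurable. By Lebesgue differentiation in $L^2$, it tends to $Z_t$ as $h\downarrow0$, for almost every $t$.

**Step 2. Tariffs have no curl.**

Let $t_\pi=\max(\pi\cup\{0\})$, and let $\mathsf p$ be the Gaussian transition density of $S$. For $\chi\in C_c^\infty((t_\pi,T)\times\mathbb R^2)$, put $D^\perp\chi=(-\partial_2\chi,\partial_1\chi)$ and

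$$\nu_t=\mathbf 1_{\{|S_{t_\pi}-S_0|\le1\}}\frac{D^\perp\chi(t,S_t)}{\mathsf p(t_\pi,S_{t_\pi};t,S_t)},\qquad \mathcal N=\int_{t_\pi}^T\nu\cdot dW .$$

The process $\nu$ is bounded. We claim that $\mathbb E[\mathcal N\mid\mathcal G_t]=0$ for all $t$. This is clear if $t\le t_\pi$.

For $t>t_\pi$, take a smooth compactly supported function of $S_t$ and the readings. Its martingale integrand at a time $r\in(t_\pi,t)$ is $D\psi(r,S_r)$, where $\psi$ is smooth and depends on the readings. The integrand vanishes after $t$. Conditionally on $\mathcal F_{t_\pi}$, the mean of $D\psi\cdot\nu_r$ is a multiple of $\int D\psi\cdot D^\perp\chi\,ds=0$. Itô's isometry and density prove the claim.

Hence $\mathbb E[\mathcal N\xi]=0$ for every $\pi$-tariff. Suppose also that $L(\xi)\le1$. By Step 1, $\mathbb E[\mathcal N\int_0^TH(S_t,Z_t)dt]=0$, where Lemma 5.1 justifies Fubini's theorem. From (2.2) we conclude that

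$$\mathbb E\int_{t_\pi}^TZ_t\cdot\nu_t\,dt=0. \tag{5.5}$$

**Step 3. Conclusion.**

By (N), there is a point with $x^C=x^D<x_\infty$ at which $0$ is interior to $\mathcal I(s)$. Since $Du(T,\cdot)=0$, Lemma 5.2 applies on $(t',T)\times O$ for some $t'\in(t_\pi,T)$ and some neighbourhood $O$ of this point. Take $\chi$ supported there.

Suppose that $L(\xi_n)\to0$ for a sequence of $\pi$-tariffs. By Lemmas 5.1 and 5.2, $Z^n\to z^*$ in $L^2(dt\otimes\mathbb P)$ on the set where $\nu\ne0$. Passing to the limit in (5.5) gives

$$0=\iint z^*\cdot D^\perp\chi\,ds\,dt=\iint(w-\lambda)\,\partial_{12}u\ \chi\,ds\,dt .$$

As $w>\lambda$ and $\chi$ is arbitrary, this contradicts Lemma 5.3. ∎

### 5.3 Relay tariffs: proof of Theorem 3.2

For a bounded even function $\omega\ge0$ on $(-1,1)$, write $\langle\omega\rangle=\int_{-1}^1(1-|y|)\,\omega(y)\,dy$.

**Lemma 5.5.** *Let $\delta\le1$ and $A_t=\int_0^t\omega(y_r)dr$. With constants independent of $\omega$ and $\delta$,*

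$$\|A_T\|_p\le Cp\,\langle\omega\rangle,\qquad \big\|\sup_t|A_t-t\langle\omega\rangle|\big\|_p\le C_p\,\delta\,\langle\omega\rangle\qquad(p\ge1).$$

*If $F$ is a continuous process with $\sup_t|F_t|\in L^2$, then as $\delta\to0$, uniformly in $\omega$,*

$$\mathbb E\int_0^TF_t\,\omega(y_t)\,dt=\langle\omega\rangle\Big(\mathbb E\int_0^TF_t\,dt+o(1)\Big).$$

*Proof.* For the moment bounds we may remove the constant drift of $S^1$, by Girsanov's theorem and Cauchy–Schwarz.

Solve $\frac12\Theta''=-\omega$ with $\Theta(\pm1)=0$. Then $0\le\Theta\le\Theta(0)=\langle\omega\rangle$. The function $\Lambda=\Theta-\langle\omega\rangle(1-y^2)$ vanishes at $0$ and $\pm1$, so $\Lambda(y_t)$ does not jump at the switches. Itô's formula gives

$$A_t-t\langle\omega\rangle=\delta\int_0^t\Lambda'(y_r)\,dS^1_r-\delta^2\Lambda(y_t).$$

Thus $\mathbb E_\tau[A_T-A_\tau]\le(T+2)\langle\omega\rangle$, and the energy inequality gives the first bound.

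We have $(1-|y|)|\Theta'|\le\langle\omega\rangle$ and $\int|\Theta'|=2\langle\omega\rangle$. Hence $\langle\Lambda'^2\rangle\le C\langle\omega\rangle^2$. The first bound applied to $\Lambda'^2$, with the Burkholder–Davis–Gundy inequality, gives the second. The last claim follows by approximating $F$ by step processes. ∎

**The construction.** For $N\ge1$ define

$$\omega_N(y)=\frac1{N\big(1-|y|+(e^N-1)^{-1}\big)},\qquad \varphi(y)=y-\int_0^y\omega_N .$$

Since $\int_0^1\omega_N=1$, we have $\varphi(0)=\varphi(\pm1)=0$ and $|\varphi|\le1$. Since $(1-|y|)\omega_N\le1/N$, we also have

$$\langle\omega_N^2\rangle\le\frac2N,\qquad\langle\omega_N^{3/2}\rangle\le\frac C{N^{3/2}},\qquad |\varphi'|\le e^N,\qquad|\varphi''|\le e^{2N}. \tag{5.6}$$

Take $h\in C_c^\infty((0,T)\times\mathbb R)$ and $\zeta\in C_c^\infty((0,T)\times\mathbb R^2)$. Put $\Phi=\lambda u+\int_0^{s_1}h(t,r)dr$. The process

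$$\Phi(t,S_t)+\delta\,\zeta(t,S_t)\,\varphi(y_t) \tag{5.7}$$

is continuous and vanishes at $T$. Its differential is $Z_t\cdot dW_t+B_t\,dt$, where

$$Z=D\Phi+\zeta\varphi'\,\mathbf i+\delta\varphi\,D\zeta,$$

$$B=(\partial_t+\mathcal L)\Phi+\delta\varphi\,(\partial_t+\mathcal L)\zeta+\varphi'(\mu_1\zeta+\partial_1\zeta)+\frac{\zeta\varphi''}{2\delta}.$$

Both are bounded Borel functions of $(t,S_t,\beta_t)$, the term $(\partial_t+\mathcal L)u$ being bounded by (2.4). The contract with $Y_0=\mathcal R$ and sensitivity $Z$ is therefore the relay tariff

$$\xi=\mathcal R-\Phi(0,S_0)-\int_0^T\big(B_t+H(S_t,Z_t)\big)\,dt. \tag{5.8}$$

Its error is

$$e=-\zeta\,\omega_N(y)\,\mathbf i+e',\qquad e'=(h+\zeta-\zeta^*)\,\mathbf i+\delta\varphi\,D\zeta. \tag{5.9}$$

**Proof of the theorem.** Take $h=0$. Choose uniformly bounded $\zeta_N\in C_c^\infty$ converging to $\zeta^*$ almost everywhere, and then $\delta_N\le1$ with $\delta_N\|D\zeta_N\|_\infty\to0$.

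By (5.6) and Lemma 5.5, $e\to0$ in $L^2(dt\otimes\mathbb P)$. Moreover $|Z|^2\le C(1+\omega_N^2(y))$ and $\|\int_0^T\omega_N^2(y_t)dt\|_p\le Cp/N$ for all $p\ge1$. So each exponential moment of $\int_0^T|Z|^2dt$ is bounded in $N$. Lemma 5.4 gives $L(\xi_N)\to0$. ∎

### 5.4 The upper bound in Theorem 3.3, and Proposition 3.4

Assume (I). Fix $h$ as above and put $\bar\zeta=\zeta^*-h$. By (3.1), $\bar\zeta$ is bounded and Lipschitz in $s$. Interpolating between $|\partial_tu|\le C(1+|s|)$ and $|D^2u|\le C$ gives

$$|\bar\zeta(t,s)-\bar\zeta(r,s)|\le C(1+|s|)|t-r|^{1/2}.$$

Mollify $\bar\zeta$ at scale $N^{-4}$. Cut the result off smoothly within $O(N^{-4})$ of the times $0$ and $T$, and on $N\le|s|\le N+1$. This gives $\zeta_N\in C_c^\infty$ with

$$|\zeta_N|+|D\zeta_N|\le C,\qquad|(\partial_t+\mathcal L)\zeta_N|\le CN^4,$$

$$|\zeta_N|\le|\bar\zeta|+C(1+|s|)N^{-2},\qquad\|\zeta_N-\bar\zeta\|_{L^4(dt\otimes\mathbb P)}\le C/N .$$

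Use (5.8) with $\zeta=\zeta_N$ and $\delta=N^{-4}$. By (5.6), this tariff has cap $CN^4e^{2N}$. Choose the real number $N$ so that this equals $\Gamma$. Then $2N\sim\log\Gamma$.

In (5.9) we have $\|e'\|_{L^4}\le C/N$. As before, Lemma 5.4 gives $\sup_t|M_t-M_t^*|\to0$ in every $L^p$. By (5.4), for each $\epsilon>0$,

$$\ell\le(1+\epsilon)\tfrac\eta2\,\zeta_N^2\,\omega_N^2+C_\epsilon\big(|e'|^2+|e'|^{3/2}+\omega_N^{3/2}\big).$$

By (5.6) and Lemma 5.5, the last group of terms contributes $O(N^{-3/2})$ to $\mathbb E\int M\ell\,dt$. In the first term, $M\zeta_N^2$ is at most $F=M^*\bar\zeta^2$ plus an error whose supremum in time tends to $0$ in $L^2$. Applying Lemma 5.5 and (5.2), we get

$$L(\xi)\le\mathbb E\int_0^TM\ell\,dt\le\frac{(1+\epsilon)\eta}N\Big(\mathbb E^{\mathbb Q}\int_0^T\bar\zeta^2dt+o(1)\Big).$$

Hence

$$\limsup_{\Gamma\to\infty} L_\Gamma\log\Gamma\le2\eta\,\mathbb E^{\mathbb Q}\int_0^T\big(\zeta^*(t,S_t)-h(t,S_t^1)\big)^2dt .$$

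The infimum of the right side over $h$ is $K$. ∎

**Proof of Proposition 3.4.** Use the same $\zeta_N$ and $\delta$, with $h=0$ and $\varphi(y)=y$. The process (5.7) now jumps by $-\delta\zeta_N(J_t-J_{t-})$ at each switch. This adds the stated sum to (5.8). The functions $Z$ and $B$ are bounded uniformly in $N$, and $e=e'\to0$ in $L^2$. Lemma 5.4 concludes the proof. ∎

### 5.5 The lower bound in Theorem 3.3

Under $\mathbb Q$, the state has drift $\mu+\vartheta^*$, which is Lipschitz in $s$ by (I). Its density $\rho(t,s)$ is therefore positive, with $\rho$ and $D\rho$ continuous for $t>0$. By Lemma 5.3, $\zeta^*$ depends on $s_2$, so $K>0$.

Take relay tariffs with caps $\Gamma\to\infty$ and losses $L$ such that $L\log\Gamma\to K'<\infty$. We must show that $K'\ge K$. By Lemmas 5.1 and 5.2,

$$\int_0^T|e_t|^2dt\to0\quad\text{in every }L^p. \tag{5.10}$$

**Step 1. The producer's value function.**

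Let $\Sigma_j=\{|s_1-j\delta|<\delta\}$, and let $\phi_j$ be $\phi_0$ or $\phi_1$ according to the parity of $j$. We claim that there are functions $\Psi_j$, continuous on $[0,T]\times\overline\Sigma_j$ and locally $W^{1,2}_p$ inside for every $p$, such that

$$\begin{gathered}(\partial_t+\mathcal L)\Psi_j+H(s,D\Psi_j)+\phi_j=0,\qquad|\Psi_j|\le C\Gamma,\\ \Psi_j=\Psi_{j\pm1}\ \text{ on }s_1=(j\pm1)\delta,\qquad Z_t=D\Psi_{J_t}(t,S_t).\end{gathered} \tag{5.11}$$

For $V_j=e^{-\eta_A\Psi_j}$, the equation reads

$$(\partial_t+\mathcal L)V_j+\min_{v\in I}\{v\,\partial_1V_j+\eta_A(c^A-\phi_j)V_j\}=0,\qquad V_j(T,\cdot)=1 .$$

Its nonlinearity is Lipschitz. Prescribe continuous data on the grid lines, lying between $e^{-C\Gamma(T-t)}$ and $e^{C\Gamma(T-t)}$. In each strip, the Dirichlet problem has a unique bounded continuous solution that is locally $W^{1,2}_p$, and it obeys the same bounds. This follows from parabolic $L^p$ theory (Ladyženskaja et al., 1968, Chapter IV), the maximum principle and exhaustion in $s_2$.

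Taking traces on the middle lines gives new data. This map is a contraction for the norm $\sup e^{-C\Gamma(T-t)}|\cdot|$. Indeed, from a middle line, the probability of leaving the strip before $T$ is bounded away from $1$, uniformly over controls.

The fixed point satisfies the matching conditions. The Itô–Krylov formula between switches (Krylov, 1980, Chapter 2) and uniqueness for (2.3) then give $Y_t=\xi_0+\int_0^t\phi_{\beta_r}dr+\Psi_{J_t}(t,S_t)$. This proves (5.11).

**Step 2. The step $\delta$ tends to $0$.**

Suppose that $\delta\ge\delta_0>0$ along a subsequence. On the event $\{\sup_{r\le t}|S_r^1|<\delta_0\}$ we have $J_t=0$. The density of $S_t$ on this event is locally bounded below on $(0,T)\times(-\delta_0,\delta_0)\times\mathbb R$.

By (5.10), $D\Psi_0\to z^*$ locally in $L^2$ on this set. So the curl (3.2) vanishes there. Since $x_0^C<x_\infty$, this contradicts Lemma 5.3.

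**Step 3. The law of the relay.**

Fix $\chi\in C_c^\infty((0,T)\times\mathbb R^2)$, and a compact box $\mathcal B\subset(0,T)\times\mathbb R^2$ whose interior contains its support. In $\Sigma_j$ write $y=s_1/\delta-j$. Let $\rho_j(t,\cdot)$ be the $\mathbb Q$-density of $S_t$ on $\{J_t=j\}$. We claim that, almost everywhere on the part of $\mathcal B$ lying over $\Sigma_j$,

$$\rho_j\ge(1-C\delta)(1-|y|)\,\rho. \tag{5.12}$$

The ratio $\rho_j/\rho$ is the probability that the path, run backwards from $(t,s)$, leaves its grid cell through the level $j\delta$. By Haussmann and Pardoux (1986), the reversed path is a diffusion with unit diffusion matrix and drift $D\log\rho-\mu-\vartheta^*$. This drift is bounded on a neighbourhood of $\mathcal B$.

Set the drift to zero after the path leaves that neighbourhood. Comparison with constant drifts shows that the exit probability is then at least $(1-C\delta)(1-|y|)$, and that the mean exit time is at most $C\delta^2(1-|y|)$. By the Markov and Doob inequalities, the probability of leaving the neighbourhood first is at most a constant times this mean. This proves (5.12).

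**Step 4. A constraint imposed by the cap.**

Put $\psi_j=\Psi_j-\lambda u$ and $e^{(j)}=D\Psi_j-z^*$, so that $D\psi_j=e^{(j)}+\zeta^*\mathbf i$. With $\chi_j(t,s_2)=\partial_2\chi(t,j\delta,s_2)$, define

$$F_j(y)=\iint\chi_j\ \psi_j\big(t,(j+y)\delta,s_2\big)\,dt\,ds_2,$$

$$E_j(y)=\iint\big(\mathbf 1_{\mathcal B}|e^{(j)}|^2\big)\big(t,(j+y)\delta,s_2\big)\,dt\,ds_2 .$$

Only $O(1/\delta)$ indices contribute. By (5.10) and (5.12),

$$\delta\sum_j\int_{-1}^1(1-|y|)E_j(y)\,dy\to0. \tag{5.13}$$

The matching conditions in (5.11) give

$$\sum_j\big(F_j(1)-F_j(-1)\big)=\sum_j\iint(\chi_{j-1}-\chi_{j+1})\,\psi_j(t,j\delta,s_2)\,dt\,ds_2 .$$

The factor $\chi_{j-1}-\chi_{j+1}$ is $O(\delta)$. It is also the $s_2$-derivative of a compactly supported function of size $O(\delta)$. Replace $\psi_j(t,j\delta,s_2)$ by its average over $|y|<\frac12$, bounding the error through $\partial_1\psi_j$, and then integrate by parts in $s_2$. We obtain

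$$\Big|\sum_j\big(F_j(1)-F_j(-1)\big)\Big|\le C\sum_j\int_{\mathcal B\cap\{|y|<1/2\}}\big(\delta|\partial_1\psi_j|+|\partial_2\psi_j|\big)\,ds\,dt\to0. \tag{5.14}$$

The limit follows from (5.13), because $\partial_2\psi_j$ is the second component of $e^{(j)}$.

We now use the cap. By (5.11), $|\psi_j|\le C\Gamma$ and $|(\partial_t+\mathcal L)\psi_j|\le C(\Gamma+|e^{(j)}|^2)$. Moving the derivatives in $t$ and $s_2$ onto $\chi_j$ gives

$$|F_j''(y)|\le C\delta^2\big(\Gamma+E_j(y)\big). \tag{5.15}$$

Let $r_0=\Gamma^{-1/2}$, and define

$$\varpi(y)=\begin{cases}1,&1-|y|>2r_0,\\ 2,&r_0<1-|y|\le2r_0,\\ 0,&1-|y|\le r_0,\end{cases}\qquad\Omega(y)=\int_0^y(\varpi-1).$$

Then $|\Omega|\le(1-|y|)\mathbf 1_{\{1-|y|\le2r_0\}}$, and integration by parts gives

$$F_j(1)-F_j(-1)=\int F_j'\,\varpi\,dy+\int F_j''\,\Omega\,dy .$$

Here we use that $F_j$ is continuous on $[-1,1]$. The boundary terms $F_j'\Omega$ vanish along sequences tending to $\pm1$, because $\int(1-|y|)F_j'^2\,dy<\infty$.

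By (5.13) and (5.15),

$$\sum_j\Big|\int F_j''\,\Omega\,dy\Big|\le C\delta\,\Gamma r_0^2+C\delta\to0 .$$

Together with (5.14), this shows that

$$\sum_j\int_0^T\!\!\int_{\Sigma_j}\chi_j\,\varpi\ \big(e_1^{(j)}+\zeta^*\big)\,ds\,dt\to0 .$$

Almost every point lies in exactly two strips. So the part containing $\zeta^*$ tends to $2\iint\zeta^*\partial_2\chi\,ds\,dt$.

Put $\Upsilon=\partial_2\chi/\rho$, and let $\nu_t$ be the value of $\chi_j\varpi/\rho_j$ at $(t,S_t)$ with $j=J_t$. Writing $e^1$ for the first component of $e$, we have proved that

$$\mathbb E^{\mathbb Q}\int_0^Te^1_t\,\nu_t\,dt\to-2\,\mathbb E^{\mathbb Q}\int_0^T\zeta^*\Upsilon\,dt. \tag{5.16}$$

By (5.12), $|\nu|\le(|\Upsilon|+o(1))\,\omega(y)$, where $\omega=\varpi/(1-|y|)$. We have $\langle\omega^2\rangle=\log\Gamma+O(1)$ and $\langle\omega^{3/2}\rangle\le C$. Lemma 5.5 therefore gives

$$\begin{gathered}\mathbb E^{\mathbb Q}\int_0^T\nu^2dt\le\Big(\mathbb E^{\mathbb Q}\int_0^T\Upsilon^2dt+o(1)\Big)\log\Gamma,\\ \Big\|\int_0^T\nu^2dt\Big\|_{L^4(\mathbb Q)}\le C\log\Gamma,\qquad\mathbb E^{\mathbb Q}\int_0^T|\nu|^{3/2}dt\le C.\end{gathered}\tag{5.17}$$

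**Step 5. From the constraint to the loss.**

The ratio $R=M/M^*$ satisfies

$$dR=R\big[(\vartheta-\vartheta^*)\cdot dW^{\mathbb Q}+\eta_P\ell\,dt\big],$$

where $W^{\mathbb Q}$ is a $\mathbb Q$-Brownian motion. Fix $\epsilon\in(0,1)$. Let $\tau$ be the first time at which $|R-1|=\epsilon$, or $T$ if there is none. By (5.2),

$$(1-\epsilon)\,\mathbb E^{\mathbb Q}\int_0^\tau\ell\,dt\le(1+o(1))L .$$

Lemma 5.2 gives $|\vartheta-\vartheta^*|^2\le C\ell$. Itô's formula for $(R-1)^2$ then yields

$$\mathbb Q(\tau<T)\le C_\epsilon L\le C_\epsilon/\log\Gamma .$$

By (5.4), there is $A_\epsilon$ such that $\ell\ge(1-\epsilon)\frac\eta2|e|^2$ whenever $|e|>A_\epsilon$. Split $\mathbb E^{\mathbb Q}\int_0^T|e||\nu|\,dt$ into three parts, and use (5.10) and (5.17).

- On $\{t>\tau\}$, Hölder's inequality with exponents $4/3$, $8$ and $8$ gives the bound $C\,\mathbb Q(\tau<T)^{3/4}(\log\Gamma)^{1/2}$. This tends to $0$.
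- On $\{|e|\le A_\epsilon\}$, the bound is $\|e\,\mathbf 1_{\{|e|\le A_\epsilon\}}\|_3\,\|\nu\|_{3/2}$, with norms taken for $dt\otimes\mathbb Q$. This also tends to $0$.
- On the remaining set, Cauchy–Schwarz gives the bound
$$\Big(\frac{(2+o(1))L}{\eta(1-\epsilon)^2}\Big)^{1/2}\Big(\mathbb E^{\mathbb Q}\int_0^T\nu^2dt\Big)^{1/2}.$$

Insert these bounds in (5.16). Let $\Gamma\to\infty$ and then $\epsilon\to0$. This gives

$$2\eta\Big(\mathbb E^{\mathbb Q}\int_0^T\zeta^*\Upsilon\,dt\Big)^2\le K'\ \mathbb E^{\mathbb Q}\int_0^T\Upsilon^2dt .$$

In $L^2(\rho\,ds\,dt)$, a function is orthogonal to every $\Upsilon=\partial_2\chi/\rho$ exactly when it does not depend on $s_2$. These $\Upsilon$ are therefore dense among the functions with zero conditional mean given $(t,s_1)$. Letting $\Upsilon$ tend to $\zeta^*-\mathbb E^{\mathbb Q}[\zeta^*\mid S^1_t]$ gives $K'\ge K$. ∎
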